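# Exact Probabilistic Temporal Planning: Unconditional Lower Bounds that Match the Interwoven State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic planning problem with concurrent, durative actions can be solved as an MDP whose states record how long each running action has been executing. With integer durations up to $D$ and a constant maximum concurrency $c\ge2$, this multiplies the number of states by about $D^{c-1}$. We prove, without complexity assumptions, that deterministic exact planners cannot avoid this factor in the worst case. 1) Finding the optimal expected make-span, or an optimal first decision, takes time $D^{c-1}/\mathrm{polylog}\,D$ on a word RAM, even with only $\mathrm{polylog}\,D$ world states and actions. The same bound holds for deciding whether the maximum concurrency heuristic is exact, and for that task we give a matching algorithm. 2) For every $\varepsilon>0$ there is a single fixed domain, in which only the durations vary, that cannot be solved exactly in time $O(D^{c-1-\varepsilon})$. One fixed domain with concurrency two is already EXPTIME-complete. Assuming the Strong Exponential Time Hypothesis, we also determine the exponent for additive approximation on acyclic problems.

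## 1. Introduction

Mausam and Weld (2008) showed how to plan optimally with actions that run concurrently, take time, and have uncertain effects. Their *interwoven* state consists of a world state together with the elapsed time of every running action. The size of this space depends on the numerical values of the durations. In their Section 8.6 they single this out as a weakness, and propose removing it by aggregating states that behave alike.

As an example, consider a rover that can drive and operate one instrument at the same time. Suppose that we measure its durations in milliseconds instead of seconds. The logic of the domain is unchanged, but the interwoven space may grow a thousandfold. It is natural to expect that a better planner would locate a few critical elapsed times and pay only for the extra digits.

The action model seems to support this hope. A precondition cannot refer to the time, there are no deadlines, and every concurrent execution can be serialized. Hardness proofs for timed systems usually rely on tests of clock values, and this model has no such tests.

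In this paper we show that the hope fails for exact planning. Let the maximum concurrency be a constant $c\ge2$, and let $D$ be the largest duration. A fixed domain has $O(D^{c-1})$ interwoven states. We prove that deterministic planners need essentially this much time in the worst case, whatever representation they use:

| Problems | Task | Lower bound | Assumption |
|---|---|---|---|
| Size $\mathrm{polylog}\,D$ | Exact value, first decision, or exactness of the heuristic | $D^{c-1}/\mathrm{polylog}\,D$ | None |
| One domain, depending on $c$ and $\varepsilon$ | Exact value or first decision | $D^{c-1-\varepsilon}$ | None |
| Acyclic | Value to within $D^\delta$, for $0\le\delta<1$ | $D^{(1-\delta)(c-1)-\varepsilon}$ | Strong Exponential Time Hypothesis |

We give algorithms with matching exponents for exactness of the heuristic and for the acyclic case. The unconditional bounds use very small differences in expected make-span, so they do not rule out fast approximation.

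The main idea is that the make-span objective supplies the missing clock tests. We arrange the actions in $c$ lanes that perform a fixed expected amount of work. The offsets between the lanes hold $c-1$ integers, and the lanes finish together exactly when all these integers are zero. Random audits then force an optimal policy to use the offsets as a faithful memory of about $(c-1)\log_2D$ bits. A construction of Heath (2023) lets us simulate almost $D^{c-1}$ steps of an arbitrary program with that memory.

Section 2 gives the model and an upper bound. Section 3 shows how to store counters in elapsed times. Sections 4, 5 and 6 prove the three lower bounds. Section 7 discusses related work, and Sections 8 and 9 give open questions and conclusions.

## 2. Background

A *domain* has finite-valued state variables, a start state $s_0$, a set of goal states, and a set $\mathcal A$ of actions. We write $\mathcal S$ for the set of world states. An action has a precondition and a rational probability distribution over outcomes. Preconditions and outcomes are partial assignments to the variables.

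Two distinct actions are *mutex* if their preconditions are inconsistent, or if an outcome of one contradicts an outcome or the precondition of the other. Writing the variables in binary gives a probabilistic STRIPS domain with the same mutex relation. The *maximum concurrency* $c$ is the largest number of pairwise non-mutex actions applicable in one world state.

A *problem* is a domain together with positive integer durations $\Delta(a)$, the largest of which is $D$. Actions are TGP-style, as in Section 5 of Mausam and Weld (2008):

- An action may start when its precondition holds. It cannot be interrupted.
- An action may not overlap itself or an action with which it is mutex.
- Its outcome is drawn, applied and observed when it terminates.
- The goal is achieved when the world is in a goal state and nothing is running.

A *happening* is time 0 or a time at which an action terminates. Starting actions only at happenings preserves optimality (Mausam & Weld, 2008, Corollary 7). At a happening at most $c-1$ actions are still running. The problem is therefore a stochastic shortest path problem with at most

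$$|\mathcal S|\,(1+|\mathcal A|D)^{c-1} \tag{1}$$

interwoven states. By a *policy* we mean a deterministic, possibly history-dependent policy that acts at happenings. We consider problems whose optimal expected make-span $V^*$ is finite. Some policy then attains it.

Let $J(X)$ be the optimal expected cost from world state $X$ in the *serial* MDP, which runs one action at a time and charges its duration. The *maximum concurrency heuristic* is the bound $V^*\ge J(s_0)/c$ (Mausam & Weld, 2008, Theorem 9). We study three tasks:

- **Value:** given a rational $\theta$, decide whether $V^*\le\theta$.
- **First Step:** output the set of actions that some optimal policy starts at time 0.
- **Tightness:** decide whether $V^*=J(s_0)/c$.

The *size* $N$ of a problem is $|\mathcal S|$ plus the length of the input, with numbers in binary. Thus enumerating the world states is cheap. Algorithms run on a deterministic unit-cost word RAM with the usual instructions and words of $O(\log(ND))$ bits. Throughout, $c\ge2$ is a constant and $d=c-1$.

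Linear programming over the interwoven space solves all three tasks in time $(ND)^{O(c)}$. For Tightness, time linear in the size of that space suffices.

**Theorem 1** *Tightness can be decided in time $N^{O(c)}D^{c-1}$.*

**Proof:** Compute $J$ in time polynomial in $N$. Let $J(X)<\infty$, and let $A$ be a set of pairwise non-mutex actions applicable in $X$. If $X'$ is the random result of applying them, define

$$\mathrm{regret}(X,A)=\sum_{a\in A}\Delta(a)+\mathbb E[J(X')]-J(X).$$

Applying the Bellman inequality to the actions one at a time shows that the regret is nonnegative. Call a decision *tight* if it leaves exactly $c$ actions running, and the set of those that will terminate first has regret zero.

Consider a policy of finite expected make-span. The function $J$ is finite on all world states it visits, because the rest of the execution can be serialized. By telescoping, the expected total duration of its actions equals $J(s_0)$ plus the expected sum of the regrets. The total duration is at most $c$ times the make-span, with equality exactly when $c$ actions are always running. So the policy has value $J(s_0)/c$ if and only if every decision it can reach is tight.

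Conversely, suppose a policy makes only tight decisions. For every $t$, the expected total duration of the actions completed during its first $t$ decisions is at most $J(s_0)$. Its expected make-span is therefore finite.

It remains to decide whether some policy makes only tight decisions. Repeatedly delete every non-goal interwoven state that has no tight decision whose successors are all undeleted. The answer is yes exactly when the start state survives. With predecessor lists this takes time linear in the number of transitions, which is $N^{O(c)}D^{c-1}$ by (1). □

## 3. Storing Counters in Elapsed Times

All our reductions pass through a simple game against chance.

### 3.1 Counter Games

For $x=(x_1,\dots,x_d)\in\mathbb Z^d$, define

$$x_0=-(x_1+\dots+x_d),\qquad \mathrm{pen}(x)=\max(x_0,x_1,\dots,x_d).$$

These $c$ coordinates sum to zero. Hence $\mathrm{pen}(0)=0$, and $\mathrm{pen}(x)\ge1$ for $x\neq0$. We write $\mathbf 1_\ell$ for the $\ell$-th unit vector of $\mathbb Z^d$.

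**Definition 1** *A* counter game *has a finite set of nodes, including a start node $q_0$ and a different, terminal node* end. *Each nonterminal node has one or more* moves. *A move $e$ has a weight $w(e)\in\mathbb Z^d$ and a distribution over next nodes. The counter $x$ starts at $0$. At each node the agent selects a move, its weight is added to $x$, and the next node is drawn.*

*The game is* balanced *if there is a nonnegative function $h$ on the nodes such that $h(\mathrm{end})=0$ and $h(q)=1+\mathbb E[h(\text{next node})]$ for every move at every node $q$.*

Let $R$ be the number of moves in a play of a balanced game. Telescoping shows that, under every strategy, $R$ is finite almost surely and $\mathbb E[R]=h(q_0)$.

We write $\mathrm{pen}(\sigma)$ for the expected penalty of the final counter under strategy $\sigma$. The strategy is *$M$-bounded* if $|x_1|,\dots,|x_d|\le M$ throughout all of its plays.

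### 3.2 Formulation as a Planning Problem

Take a balanced counter game with $|w_1(e)|,\dots,|w_d(e)|\le M$ for every move $e$, where $M$ is a positive integer. Put

$$L=2cM,\qquad H=(h(q_0)+2)L.$$

We build a problem with lanes $0,\dots,d$. Lane 0 plays the game and passes each move to the other lanes through queues of length four. For $1\le\ell\le d$ and $j\in\mathbb Z_4$, the variables are:

- *node*, a node of the game or the value *done*, initially $q_0$;
- $slot_0\in\mathbb Z_4$, initially 0;
- $slot_\ell\in\mathbb Z_4\cup\{cold\}$, initially *cold*;
- $box_{\ell,j}$, a move or the value *empty*, initially *empty*.

The goal is that *node* is *done*, no slot is *cold*, and all boxes are *empty*. Figure 1 lists the actions.

| Action | Lane | Precondition | Effect | Duration |
|---|---|---|---|---|
| play$(e,j)$ | 0 | *node* is the source of $e$; $slot_0=j$; $box_{\ell,j}=empty$ for all $\ell$ | *node* is drawn according to $e$; $slot_0\gets j+1$; $box_{\ell,j}\gets e$ for all $\ell$ | $L+w_0(e)$ |
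| finish | 0 | $node=\mathrm{end}$ | $node\gets done$ | $2L$ |
| warm$(\ell)$ | $\ell$ | $slot_\ell=cold$ | $slot_\ell\gets0$ | $2L$ |
| copy$(\ell,e,j)$ | $\ell$ | $slot_\ell=j$; $box_{\ell,j}=e$ | $slot_\ell\gets j+1$; $box_{\ell,j}\gets empty$ | $L+w_\ell(e)$ |

*Figure 1: The planning problem of a counter game.*

The size of the problem is polynomial in $\log M$ and the size of the game. All durations lie in $[L/2,2L]$, and $D=4cM$. The weights occur only in the durations, so changing them does not change the domain.

**Lemma 2** *This problem has maximum concurrency $c$, and the following hold.*

1. *$J(s_0)/c=H$.*
2. *Every policy of finite expected make-span plays the game according to some strategy $\sigma$, and its expected make-span is at least $H+\mathrm{pen}(\sigma)$.*
3. *For every $M$-bounded strategy $\sigma$, some policy has expected make-span $H+\mathrm{pen}(\sigma)$.*
4. *A policy that starts no play action at time 0 has expected make-span at least $H+4M$.*

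**Proof:** The precondition of finish is inconsistent with that of every play action. Any other two actions of one lane both test and change that lane's slot, so they are also mutex. Hence at most one action per lane can run. In the start state, a play action and the $d$ warm actions can run together, so the maximum concurrency is $c$. Actions of different lanes share a variable only if they are a play and a copy with the same $j$.

The boxes of a lane form a first-in, first-out queue. In any execution that reaches the goal, lane 0 therefore plays the moves $e_1,\dots,e_R$ of a complete play and then finishes. Every other lane warms up and then copies $e_1,\dots,e_R$. Let $x^r$ be the counter after $r$ moves. The total duration of the actions in lane $\ell$ is

$$(R+2)L+x^R_\ell,\qquad 0\le\ell\le d. \tag{2}$$

These totals sum to $c(R+2)L$. Taking expectations proves part 1.

The only randomness is in the outcomes of the play actions, so a policy determines a strategy. The make-span is at least the largest of the totals (2), which is $(R+2)L+\mathrm{pen}(x^R)$. This proves part 2.

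For part 3, follow $\sigma$ and run every lane without pauses. The $r$-th play action and the $r$-th copy action of lane $\ell$ then occupy the intervals

$$[(r-1)L+x_0^{r-1},\ rL+x_0^r]\qquad\text{and}\qquad[(r+1)L+x_\ell^{r-1},\ (r+2)L+x_\ell^r].$$

At all times $|x_0|\le dM$ and $|x_\ell|\le M$, and $dM+M\le L$. So the $r$-th copy starts after the $r$-th play ends, and ends before the $(r+4)$-th play starts. Thus all preconditions hold and no mutex actions overlap. Every action starts at a happening, and the make-span equals the largest total in (2).

In part 4, only warm actions start at time 0, so lane 0 is idle until time $2L$. The make-span is at least the average finishing time of the lanes. This is at least $(R+2)L+2L/c$, and $2L/c=4M$. □

**Example:** Let $c=2$. A move of weight 5 shortens lane 0 by five units and lengthens lane 1 by five units. Once it has been copied, the boxes hold no trace of it. The offset between the lanes remains, however. Unless later moves cancel it, it adds five units to the make-span. □

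## 4. A Tight Lower Bound for Small Domains

### 4.1 Tape Games

We use alternating machines (Chandra, Kozen, & Stockmeyer, 1981) in the following form.

**Definition 2** *A* tape game *has $m$ binary cells, initially zero, and a finite set of nodes, including a node* lose. *Every other node is of one of two kinds.*

- *At an* agent node *or an* adversary node, *its owner selects one of its successors.*
- *A* cell node *names a cell. For each bit $\beta$ it specifies a bit $\beta'$ to write there and a successor, both of which are used if the cell holds $\beta$.*

*The agent* wins *from a node if it has a strategy that avoids* lose *forever.*

The next two lemmas are tools drawn from earlier work. The first recasts Heath's (2023) simulation of RAMs by cyclic circuits. We need to count tape cells exactly, so we prove this version in the Appendix. The second is the usual diagonal argument for RAMs (Cook & Reckhow, 1973).

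**Lemma 3** *Fix an integer $k\ge1$. Let $U$ be a language decided on inputs of length $n$ by a RAM with $\mathrm{poly}(n)$-bit words in $2^{kn}\mathrm{poly}(n)$ steps. From an input $z$ one can compute, in logarithmic space, a tape game with $\mathrm{poly}(n)$ nodes and $kn+O(\log n)$ cells, and two of its nodes $q_{\rm yes}$ and $q_{\rm no}$. The agent wins from $q_{\rm yes}$ exactly when $z\in U$, and from $q_{\rm no}$ exactly when $z\notin U$.*

**Lemma 4** *For each $k\ge1$ there is an EXPTIME-hard language $U_k$ that satisfies the hypothesis of Lemma 3, and that no RAM with $O(n)$-bit words decides in $o(2^{kn})$ steps.*

**Proof:** Fix a prefix-free encoding of programs. Put $z$ in $U_k$ if it begins with the code of a program that, run on $z$ with $n^2$-bit words, does not accept within $2^{kn}$ steps. A universal RAM decides this in the required time.

Shorter words can be simulated with constant overhead. A program that decided $U_k$ in $o(2^{kn})$ steps would therefore be wrong on its own code followed by enough padding.

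To reduce a language in EXPTIME to $U_k$, write down a program for its complement, then the instance, then polynomial padding. □

### 4.2 The Reduction

**Theorem 5** *For every $c\ge2$ there is a constant $\kappa$ such that none of Value, First Step and Tightness can be solved deterministically in time $O(D^{c-1}/(\log D)^\kappa)$. This holds for problems of maximum concurrency $c$ and size $N\le(\log D)^\kappa$ whose durations are within a factor of four of each other.*

**Proof:** Apply Lemma 3 to $U_1$ and an input $z$ of length $n$. Add unused cells so that $m=db\ge n$ for an integer $b$, still with $m=n+O(\log n)$. Let $v_1,\dots,v_m$ list the vectors $2^i\mathbf 1_\ell$ for $0\le i<b$ and $1\le\ell\le d$. We represent a tape $u\in\{0,1\}^m$ by the counter $\sum_ju_jv_j$. Different tapes have different counters.

*The game.* An *audit* is a chain of $m$ moves leading to *end*. In its $j$-th move the agent chooses a bit $y_j$ and subtracts $y_jv_j$. An audit is either *free*, or it prescribes the value of one of these bits.

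The counter game also contains the nodes of the tape game. A move at one of these nodes has a successor and an audit, and leads to each with probability $1/2$. The moves are as follows.

- An agent node has one move for each successor, with weight 0 and a free audit.
- An adversary node has one move, with weight 0, a uniformly random successor and a free audit.
- A cell node for cell $i$ has a move for each bit $\beta$, which *announces* that the cell holds $\beta$. Its weight is $(\beta'-\beta)v_i$. Its successor is the one specified for $\beta$, and its audit prescribes $y_i=\beta'$.
- The node *lose* has one move, with weight $2^b\mathbf 1_1$, successor *lose* and a free audit.

Let $h$ be the number of remaining moves inside an audit, and $m+2$ elsewhere. This shows that the game is balanced. Put $M=2^b$.

*Completeness.* Suppose that the agent wins the tape game from the start node. Let it follow a winning strategy, announce truthfully, and subtract the actual tape in any audit. This strategy is $M$-bounded and has penalty zero.

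*Soundness.* Suppose that $\mathrm{pen}(\sigma)=0$. As long as all announcements are true, the counter represents the tape $u$. Suppose that some play contains a first false announcement $\beta\ne u_i$. An audit follows with positive probability, and it leaves the counter at

$$\sum_ju_jv_j-\Big(\beta v_i+\sum_{j\ne i}y_jv_j\Big).$$

This is the difference between the counters of two different tapes. It is nonzero, which contradicts $\mathrm{pen}(\sigma)=0$.

So all announcements are true. A play that reached *lose* would next have $x_1\ge2^b$, which no audit can cancel. Every finite sequence of adversary choices has positive probability. Hence $\sigma$ wins the tape game.

*The three tasks.* Start the game at $q_{\rm yes}$ and form the problem of Section 3.2. By Lemma 2, $V^*=H=J(s_0)/c$ if $z\in U_1$. Otherwise $V^*>H$, since $V^*$ is attained by a policy. This handles Value and Tightness.

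For First Step, start at a new agent node with successors $q_{\rm yes}$ and $q_{\rm no}$. Exactly one of them is winning, so $V^*=H$. By parts 2 and 4 of Lemma 2, every optimal policy starts the move toward the winning node at time 0.

*The parameters.* The reduction takes $\mathrm{poly}(n)$ time and has $N=\mathrm{poly}(n)$. Since $D=4c2^b$, we have $\log D=\Theta(n)$ and $D^{c-1}\le2^n\mathrm{poly}(n)$. For a large enough $\kappa$ and all large $n$, we get $N\le(\log D)^\kappa$, and $D^{c-1}/(\log D)^\kappa=o(2^n)$. The theorem follows from Lemma 4. □

On this class of problems, Theorems 1 and 5 determine the complexity of Tightness up to polylogarithmic factors. Theorem 5 also applies to every deterministic scheme for exact state aggregation. Building the aggregated model and extracting its first decision cannot be done in time $N^{O(1)}D^{c-1-\varepsilon}$ for any $\varepsilon>0$.

## 5. A Lower Bound for a Fixed Domain

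In Theorem 5 the domain grows slowly with $D$. This leaves room for a planner that spends a great deal of time analyzing a domain, and then handles any durations quickly. We now exclude this possibility.

**Theorem 6** *For every $c\ge2$ and $0<\varepsilon<1$ there is a domain of maximum concurrency $c$ with the following property. When only the durations (and, for Value, the threshold) are given as input, neither Value nor First Step can be solved deterministically in time $O(D^{c-1-\varepsilon})$. Moreover, Value is EXPTIME-complete for this domain.*

Two changes are needed. A fixed domain cannot have a weight for every tape cell, so we replace the tape by a fixed number of registers. Audits then have unbounded length, so we need a way to end a play early without charging for a nonzero counter.

### 5.1 Packing Registers into Counters

A *register game* is like a tape game, but it has nonnegative integer registers in place of cells. Its operations are increment, decrement of a positive register, and branching on whether a register is zero.

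**Lemma 7** *There is an absolute constant $C$ such that, for each $k$, one fixed register game with $k+C$ registers simulates the tape games that Lemma 3 gives for $U_k$. Precisely, let $z$ have sufficiently large length $n$, and let $q\in\{q_{\rm yes},q_{\rm no}\}$. One can compute in polynomial time initial register values from which the agent wins exactly when it wins from $q$. All registers stay below $2^{n+1}$ in every play.*

**Proof:** We use the standard representation of tapes by registers (Minsky, 1967). A specified binary digit of a register can be read or changed by halving and doubling loops. These use a constant number of scratch registers and keep all values below $2^{n+1}$.

Store the tape in $k+1$ registers of $n$ cells each. One further register holds $z$ with a leading 1, and another holds the name of the current node.

To obtain the description of that node, run the logarithmic-space machine of Lemma 3. We may assume that it has one binary work tape. For large $n$, this tape and each head position fit in one register. The machine's finite control becomes part of the game graph, so the number of auxiliary registers does not depend on $k$.

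A player selects a successor by scanning the list of successors and accepting one. The last must be accepted if it is reached. □

Put

$$g=\lceil(k+C)/d\rceil,\qquad B=g2^{n+2},\qquad W=B^{g+1}.$$

After adding unused registers, index the registers by pairs $\rho=(\ell,i)$ with $1\le\ell\le d$ and $0\le i<g$. The *coin* of register $\rho$ is

$$\gamma_\rho=(B^g+B^i)\mathbf 1_\ell.$$

We represent register values $r_\rho<2^{n+1}$ by the counter $\sum_\rho r_\rho\gamma_\rho$. It lies in $[0,W)^d$, because $g\cdot2^{n+1}\cdot2B^g=W$.

**Lemma 8** *If $\sum_\rho y_\rho\gamma_\rho=\sum_\rho r_\rho\gamma_\rho$, where all coefficients are nonnegative integers and all $r_\rho<2^{n+1}$, then $y=r$.*

**Proof:** Fix a coordinate $\ell$. Its value is less than $B^{g+1}$, and each of its coins exceeds $B^g$. Hence $\sum_iy_{\ell,i}<B$. It follows that

$$\Big(\sum_iy_{\ell,i}\Big)B^g+\sum_iy_{\ell,i}B^i$$

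is a base-$B$ expansion. The same holds for $r$, and base-$B$ expansions are unique. □

### 5.2 Two Ways to End a Play

For $0\le j\le d$, let $f_j\in\mathbb Z^d$ be the vector whose coordinates $0,\dots,d$ all equal $-1$, except for coordinate $j$, which equals $d$. These coordinates sum to zero, as our convention requires.

For $K\ge0$ we have $\mathrm{pen}(x+Kf_j)\ge x_j+dK$. Equality holds exactly when $x_\ell-x_j\le cK$ for all $\ell$. Averaging over $j$ gives

$$\frac1c\sum_{j=0}^d\mathrm{pen}(x+Kf_j)\ \ge\ dK,\quad\text{with equality iff}\quad\max_{0\le\ell\le d}x_\ell-\min_{0\le\ell\le d}x_\ell\le cK. \tag{3}$$

A *check* consists of a single forced move to *end*, with weight $Kf_j$ for a uniformly random $j$. There are two kinds:

- In a *range check*, $K=W$.
- In a *zero check*, $K$ is $0$ or $2W$ with equal probability.

There is one node for each pair $(K,j)$, and the random choice is made by the move that enters the check.

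By (3), either check has expected penalty at least $dW$. We say that $x$ *passes* if equality holds. Only $x=0$ passes the zero check. Every $x\in[0,W]^d$ passes the range check, and every $x$ with $x_0>cW$ fails it.

### 5.3 The Reduction

**Proof of Theorem 6:** We turn the register game of Lemma 7 into a counter game. Call a nonterminal node *ordinary* if it is not part of a check.

Every move at an ordinary node enters a check with probability $1/2$. This is a zero check at a special node *claim*, and a range check everywhere else. With the remaining probability, the move proceeds as follows.

- The start node has two moves, both proceeding to the initial node of the register game. Their weights represent two initial assignments of the registers.
- Agent nodes have one move per successor, and adversary nodes have one move with a uniformly random successor. These moves have weight 0.
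- Incrementing or decrementing register $\rho$ is a forced move of weight $\gamma_\rho$ or $-\gamma_\rho$.
- A test of register $\rho$ has two moves of weight 0, announcing *zero* and *positive*. Each proceeds, with equal probability, to the announced branch or to an audit.
- In the audit of *zero*, the agent repeatedly subtracts coins of its choice other than $\gamma_\rho$. In the audit of *positive*, it must first subtract $\gamma_\rho$, and then repeatedly subtracts any coins. Whenever it has a choice, it may instead proceed to *claim* with weight 0.
- The node *claim* has one move, of weight 0, proceeding to *claim*.
- The node *lose* has one move, which subtracts a fixed coin and proceeds to *lose*.

The game is balanced, with $h=3$ at ordinary nodes and $h=1$ at check nodes. Its nodes and probabilities depend only on $c$ and $k$. So does the domain that Section 3.2 builds from it. Put $M=(2d+1)W$, which bounds all the weights.

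Almost every play ends in a check. Hence every strategy $\sigma$ has $\mathrm{pen}(\sigma)\ge dW$, with equality exactly when it passes every check that it reaches with positive probability.

*Completeness.* Suppose that the first move loads an assignment from which the agent wins. Let the agent follow a winning strategy and announce truthfully. In an audit, let it subtract exactly the coins that make up the counter and then proceed to *claim*. The counter lies in $[0,W)^d$ whenever a check is entered, and is 0 at *claim*. This strategy passes every check and is $M$-bounded.

*Soundness.* Suppose that $\sigma$ passes every check, and that some play contains a first false announcement. Follow the branch on which the audit begins and no check intervenes. Every finite part of this branch has positive probability. There are two cases.

- The branch reaches *claim*. The counter is then nonzero. Otherwise the subtracted coins would represent the counter with the wrong number of copies of $\gamma_\rho$, contrary to Lemma 8. So a zero check is failed with positive probability.
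- The branch subtracts coins forever. Then $x_0$ grows without bound, so a range check is failed with positive probability.

Both cases are contradictions, so all announcements are true. The second argument also shows that $\sigma$ never reaches *lose*. Hence $\sigma$ wins the register game from the assignment that it loaded.

*The two tasks.* For Value, let both start moves load the assignment for $q_{\rm yes}$. By Lemma 2, $V^*\le H+dW$ if and only if $z\in U_k$. This proves EXPTIME-hardness, and linear programming over the interwoven space gives membership.

For First Step, let the start moves load the assignments for $q_{\rm yes}$ and $q_{\rm no}$. Then $V^*=H+dW<H+4M$. By Lemma 2, every optimal policy starts the winning move at time 0.

*The parameters.* We have $D=4cM=\Theta(2^{n(g+1)})$ and $d(g+1)\le k+C+2d$. Hence

$$D^{d-\varepsilon}=O\big(2^{n(k+C+2d)(1-\varepsilon/d)}\big).$$

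Since $C$ does not depend on $k$, we can choose $k$ with $(k+C+2d)(1-\varepsilon/d)<k$. An algorithm running in time $O(D^{d-\varepsilon})$ would then decide $U_k$ in $o(2^{kn})$ steps, contrary to Lemma 4. □

## 6. Approximate Planning in Acyclic Domains

The previous reductions use long plays of very small probability. We now show that, under a standard assumption, the exponent $c-1$ persists for short executions and an error of one time unit.

Call a problem *acyclic* if the transition graph of its serial MDP has no cycle. Every execution then contains at most $N$ actions. The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$ (Impagliazzo & Paturi, 2001).

**Theorem 9** *Fix $c\ge2$ and a rational $0\le\delta<1$. For acyclic problems, $V^*$ can be computed to within additive error $D^\delta$ in time $N^{O(c)}D^{(1-\delta)(c-1)}$. Under SETH, this cannot be done deterministically in time $N^{O(1)}D^{(1-\delta)(c-1)-\varepsilon}$ for any $\varepsilon>0$.*

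**Proof:** Backward induction over the interwoven space uses numbers of $\mathrm{poly}(N)$ bits. It computes $V^*$ exactly in time $N^{O(c)}D^{c-1}$, which is within the stated bound if $D^\delta<2N$. Otherwise put $\eta=\lfloor D^\delta/N\rfloor$ and round all durations up to multiples of $\eta$. In units of $\eta$ they are $O(ND^{1-\delta})$, so the rounded problem can be solved within the bound.

A policy for either set of durations can be emulated under the other. Start the same actions in the same order, each as soon as the actions that terminate before its start in the emulated execution have really terminated. This preserves the order of all mutex pairs, so the execution is valid. By induction, the $i$-th termination of the emulated execution occurs at most $i\eta$ late. Rounding therefore changes $V^*$ by at most $N\eta\le D^\delta$.

For the lower bound, take a $k$-CNF formula with $n$ variables and $p=\mathrm{poly}(n)$ clauses. Put $b=\lceil n/d\rceil$ and $m=db$. Use the vectors $v_j$ and the audits of Theorem 5, with all weights multiplied by an integer $K$. The game has four phases:

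1. In $m$ moves, the agent chooses bits $u_j$ and adds $Ku_jv_j$.
2. One move selects a uniformly random clause.
3. In one move, the agent selects a literal of that clause.
4. An audit follows, prescribing the bit that makes this literal true.

Every play has $2m+2$ moves, so the game is balanced. Put $M=K2^b$. The planning problem is acyclic. Indeed, lane 0 only advances through an acyclic game, and without it no box is refilled and no lane becomes cold again.

If the formula is satisfiable, then $V^*=H$ by Lemma 2. Otherwise $u$ violates the selected clause with probability at least $1/p$. The final counter is then a nonzero vector of multiples of $K$. Hence $V^*\ge H+K/p$.

Take the least $K$ with $K^{1-\delta}>2p(4c2^b)^\delta$. As $D=4cK2^b$, this says that $K/p>2D^\delta$, so the approximation separates the two cases. Moreover, $D\le2^{b/(1-\delta)}\mathrm{poly}(n)$ and $N=\mathrm{poly}(n)$. We may assume that $\varepsilon<(1-\delta)d$. The excluded running time would then solve $k$-SAT in time $2^{(1-\varepsilon/d)n}\mathrm{poly}(n)$ for every $k$. □

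## 7. Related Work

### 7.1 Complexity of Planning

Probabilistic propositional planning is EXPTIME-complete (Littman, 1997), and deterministic temporal planning is EXPSPACE-complete when actions may overlap themselves (Rintanen, 2007). These results draw on an exponential number of world states or on unbounded concurrency. In Theorem 6 the number of world states and the concurrency are both constants.

### 7.2 Timed Systems and Counter Games

The closest earlier result we know is due to Jurdziński, Laroussinie and Sproston (2008). They prove that countdown games, and reachability in probabilistic timed automata with two clocks, are EXPTIME-complete. Storing a tape in the binary digits of a counter, and verifying a claim by counting down to zero, are ideas from that line of work (see also Fearnley & Jurdziński, 2015). The leading digit that counts coins in Lemma 8 is a standard device in Subset Sum reductions.

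Those models can test a clock or counter directly, and the control graph is part of the input. Our reductions work without such tests. They also give the exponent for each $c$, and apply to a fixed domain.

### 7.3 Lower Bounds with Explicit Exponents

Adachi, Iwata and Kasai (1984) used the time hierarchy theorem to prove unconditional polynomial lower bounds for pebble games, and we follow their method. Berkholz (2013) extended it to the existential $k$-pebble game and $k$-consistency. These two bounds are for Turing machines, and their exponents are a constant fraction of the exponents of the corresponding algorithms.

We avoid such a loss by using the simulation of RAMs by cyclic circuits, due to Heath, Kolesnikov and Ostrovsky (2023) and Heath (2023). The read-once memory and the dynamically routed network in the Appendix are their ideas.

Under SETH, Bringmann, Dürr and Węgrzycki (2026) exclude time $2^{o(n)}T^{k-1-\varepsilon}$ for several deterministic scheduling problems with $n$ jobs, $k$ machines and total processing time $T$. Theorem 9 is of the same kind. Theorems 5 and 6 reach the corresponding exponent for probabilistic planning without any hypothesis.

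## 8. Future Work

**The exact exponent of Value.** Our lower bound matches the number of interwoven states. On cyclic problems, however, we only know how to solve Value in time polynomial in that number. Its true exponent may exceed $c-1$.

**Randomization.** The unconditional bounds rest on the deterministic time hierarchy. They do not cover randomized planners.

**Simple domains.** The domain of Theorem 6 contains a universal machine. It would be useful to know which structural restrictions on a domain permit exact planning in time polynomial in $\log D$.

## 9. Conclusions

The interwoven formulation of Mausam and Weld pays a factor of about $D^{c-1}$ for remembering elapsed times. For deterministic exact planners, this cost is necessary in the worst case. Our contributions are as follows.

1. We show that the offsets between $c$ lanes of TGP-style actions can store $c-1$ counters, and that the expected make-span alone can test them.
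2. We prove an unconditional lower bound of $D^{c-1}/\mathrm{polylog}\,D$ on problems of size $\mathrm{polylog}\,D$. For deciding whether the maximum concurrency heuristic is exact, this is optimal up to polylogarithmic factors.
3. For every $c\ge2$ and $\varepsilon>0$, we construct one domain that cannot be solved exactly in time $O(D^{c-1-\varepsilon})$ as its durations vary, and whose value problem is EXPTIME-complete.
4. Under SETH, we determine the tradeoff between running time and additive error for acyclic problems.

## Appendix

### Proof of Lemma 3

The tape has room for a time or a memory address, but not for both. We therefore route each memory request through a network in which the name of a position changes one bit at a time. We identify $m$-bit strings with the integers below $2^m$.

**Step 1: Reading each address once.** We first put the computation in a normal form. There are $m=kn+O(\log n)$ and $T=2^{m-1}$, strings $\lambda_0,\dots,\lambda_T$ of $\mathrm{poly}(n)$ bits, and polynomial-time functions $\alpha$ and $\varphi$ such that

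$$a_t=\alpha(\lambda_t),\qquad\lambda_{t+1}=\varphi(\lambda_t,\lambda_{\lfloor a_t/2\rfloor})\qquad(0\le t<T).$$

The addresses $a_t$ are distinct and satisfy $a_t\le2t+1$. The first bit of $\lambda_T$ is 1 exactly when $z\in U$.

To obtain this form, store the RAM's memory in a binary trie whose depth is the word length. Missing subtrees stand for zeros. The string $\lambda_t$ contains $t$, the input, the RAM's registers, a pointer to the root, working space for one root-to-leaf path, and at most one newly created trie vertex. A pointer to a vertex is the index $s$ of the string in which it was created, and the vertex is read by setting $a_t=2s$. A step that reads no vertex sets $a_t=2t+1$.

A load or store reads the relevant path and then replaces all of it by fresh vertices, from the leaf upward. The old vertices become unreachable, so none is read twice. Each RAM step takes $\mathrm{poly}(n)$ of these steps. After the RAM halts, the sequence idles until time $T$.

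**Step 2: Disjoint routes.** For $0\le i\le m$, let $r_i(t)$ be the number of $s<t$ for which $a_s$ and $a_t$ have the same $i$ leading bits. The addresses are distinct, so $r_i(t)<2^{m-i}$. Let $u_i(t)$ consist of those $i$ bits followed by $r_i(t)$, written with $m-i$ bits. Each map $u_i$ is injective, $u_0(t)=t$, and $u_m(t)=a_t$.

For $i<m$, let $b_i(t)$ be the $(i+1)$-st leading bit of $a_t$. For $0\le j\le m$, let $u_{i,j}(t)$ be $u_i(t)$ with its $j$ lowest bits replaced by those of $u_{i+1}(t)$.

The *route* of request $t$ is a sequence of *stations*. For $i=0,\dots,m-1$, it visits the *hub* $(i,u_i(t))$ and then the *switches* $(i,b_i(t),j,u_{i,j}(t))$ for $j=0,\dots,m$. It ends at the hub $(m,a_t)$. The strings of consecutive stations differ in at most one bit.

We claim that different routes share no station. For hubs this is the injectivity of $u_i$. Suppose that requests $s<t$ share the switch $(i,b,j,u)$. Both of their addresses then begin with the $i$ leading bits of $u$, followed by $b$. Counting the requests from $s$ to $t-1$ with the longer prefix, and those with the shorter prefix, gives

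$$0<u_{i+1}(t)-u_{i+1}(s)\le u_i(t)-u_i(s).$$

The last difference is less than $2^j$, since $u_i(s)$ and $u_i(t)$ agree outside their $j$ lowest bits. The middle difference is a multiple of $2^j$, since $u_{i+1}(s)$ and $u_{i+1}(t)$ agree in those bits. This is a contradiction.

**Step 3: Local rules.** We introduce *records*, all initially unfilled, and give some of them intended values. For $t\le T$, the intended value of $\mathrm{State}(t)$ is $\lambda_t$. If station $v$ is on the route of $t$, then:

- $\mathrm{Fwd}(v)$ should hold $a_t$. At a switch of level $i$ it should also hold $u_{i+1}(t)$.
- $\mathrm{Back}(v)$ should hold $\lambda_{\lfloor a_t/2\rfloor}$.
- At a hub of level $i<m$, $\mathrm{Count}(v)$ should hold two numbers. They count the $s\le t$ for which $a_s$ begins with the $i$ leading bits of $a_t$ followed by 0 and by 1, respectively.

These values are well defined by Step 2. Call $\mathrm{Fwd}(v)$, together with $\mathrm{Count}(v)$ where it exists, the *label* of $v$. A nonfinal station and its label determine the next station and its Fwd value in polynomial time. At a hub, this uses the fact that $r_{i+1}(t)$ is one less than the count for $b_i(t)$.

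The following rules fill the records. A rule fires only when all the records it consults are filled.

1. $\mathrm{State}(0)=\lambda_0$, and $\mathrm{State}(u)=\varphi(\mathrm{State}(u-1),\mathrm{Back}(0,u-1))$ for $u\ge1$.
2. $\mathrm{Fwd}(0,u)=\alpha(\mathrm{State}(u))$ for $u<T$.
3. To obtain $\mathrm{Count}(i,u)$, take $(0,0)$ if the $m-i$ lowest bits of $u$ are zero, and $\mathrm{Count}(i,u-1)$ otherwise. Add 1 to the component selected by the $(i+1)$-st leading bit of $\mathrm{Fwd}(i,u)$.
4. If the label of $v$ determines $v'$ as the next station, then $\mathrm{Fwd}(v')$ is computed from that label.
5. If $\mathrm{Fwd}(m,u)$ is filled, then $\mathrm{Back}(m,u)=\mathrm{State}(\lfloor u/2\rfloor)$.
6. If the label of $v$ determines $v'$ as the next station, then $\mathrm{Back}(v)=\mathrm{Back}(v')$.

By induction on the firings, a record is filled only if it has an intended value, and only with that value.

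By induction on $t$, every intended value is eventually written. Rules 2–4 carry request $t$ along its route; the count consulted by rule 3 belongs to an earlier request. Rule 5 applies because $\lfloor a_t/2\rfloor\le t$. Rule 6 carries the answer back, and rule 1 fills $\mathrm{State}(t+1)$.

**Step 4: The game.** A record is named by one of $\mathrm{poly}(n)$ types and an $m$-bit string $u$. The rules form $\mathrm{poly}(n)$ schemes. Each scheme fills a record of a given type at $u$ from a constant number of records of given types. Their strings are among $u$, $u-1\bmod2^m$, $\lfloor u/2\rfloor$, and $u$ with one given bit flipped.

The condition and the value of a scheme are computed from $u$ and these records by a circuit of size $\mathrm{poly}(n)$. By adding redundant gates, we ensure that every input has a path to the condition gate.

Consider three kinds of *facts*:

- "This bit of $u$ is $\beta$." Such a fact is an axiom if it is true.
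- "This gate of this scheme has value $\beta$ at $u$." For an input gate, this is inferred from the corresponding fact about $u$ or a record. For any other gate, it is inferred from facts about all of the gate's inputs, according to its truth table.
- "This bit of the record of this type at $u$ is $\beta$." This is inferred from two facts about a scheme for that type: its condition gate has value 1, and its corresponding output gate has value $\beta$.

Induction on derivations in one direction, and on firings in the other, shows that the derivable facts about records are exactly the true statements about filled records.

The tape game keeps $u$ on its $m$ cells, and the rest of the current fact in its node. The adversary selects an inference whose conclusion is that fact. The agent selects one of its premises, and cell nodes update $u$ accordingly. Decrementing, halving and flipping a bit can all be done in place with $O(m)$ nodes.

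A fact about a bit of $u$ is checked directly. The play goes to *lose* if the fact is true, and to an endless loop otherwise. Any other fact that has no inference also leads to that loop.

If the current fact is derivable, the adversary reaches *lose* by following a finite derivation. If it is not, every inference for it has an underivable premise, and the agent avoids *lose* by always selecting one. So the agent wins exactly from the underivable facts.

From $q_{\rm yes}$, the game writes $T$ on the tape and enters the fact that the first bit of $\mathrm{State}(T)$ is 0. From $q_{\rm no}$ it does the same with 1 in place of 0. The game has $\mathrm{poly}(n)$ nodes. It can be written down in logarithmic space, because polynomial-time functions have logspace-uniform circuits. □
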